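\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\V}[1]{\operatorname{vec}(#1)}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\def\mA{{\bm A}} \def\mF{{\bm F}} \def\mH{{\bm H}} \def\mI{{\bm I}}
\def\mM{{\bm M}} \def\mP{{\bm P}} \def\mQ{{\bm Q}} \def\mR{{\bm R}}
\def\mS{{\bm S}} \def\mU{{\bm U}} \def\mW{{\bm W}} \def\mX{{\bm X}}
\def\mY{{\bm Y}} \def\Sig{{\bm\Sigma}}

\title{A Two-Thirds Law for the Edge Privacy of Monotone Filters\\ on Unweighted Graphs with Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far one edge can be exposed when $T$ outputs of a graph filter with Gaussian input are released. The differential privacy (DP) bound of Campbell et al.\ carries the factor $Tn$, where $n$ is the number of vertices. We consider monotone frequency responses with fixed positive gain limits, on unweighted graphs of degree at most $d$, where $3\le d\le n$. For this class we show that $n$ can be replaced by $(n^2\ln d)^{1/3}$, and by nothing of smaller order. The upper bound needs neither smoothness nor a spectral gap, and its constant depends on the condition number of the input covariance. The lower bound uses a two-level filter whose cutoff depends on $n$ and $d$. It holds for $\delta\le1/2$, every mean and every invertible covariance. Both bounds follow from a result about graphs. For the adjacency matrix or the Laplacian, the largest squared Frobenius distance by which one edge can move the spectral projector below a cutoff is $\Theta((n^2\ln d)^{1/3})$. The maximum over integer cutoffs is only $\Theta((n\ln d)^{1/2})$.
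\end{abstract}

\noindent\textbf{Index Terms:} Graph Filters, Differential Privacy (DP), Spectral Projectors, Lower Bounds

\section{Introduction}

Signals measured on a network carry information about the network itself. System identification seeks to extract this information, while an operator who publishes the signals may wish to conceal it. Formally, let $\mS\in\R^{n\times n}$ be a graph shift operator (GSO) and let $h$ be a frequency response. The filter $\mH(\mS)=h(\mS)$ maps excitations to observations by
\begin{align}
  \bm y_t=\mH(\mS)\bm u_t,\qquad t=1,\dots,T. \label{eq:model}
\end{align}
Campbell et al.\ \cite{source} observed that noise added to protect the excitations also protects $\mS$, in the following sense.

\begin{definition}[$(\epsilon,\delta)$-DP \cite{dwork}]
A release $\mathcal M(\mS)$ is $(\epsilon,\delta)$-DP if, for all adjacent $\mS,\mS'$ and every event $\mathcal E$,
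\[
  \Pr[\mathcal M(\mS)\in\mathcal E]\le e^{\epsilon}\Pr[\mathcal M(\mS')\in\mathcal E]+\delta .
\]
\end{definition}

For Gaussian excitations, their bound on $\epsilon$ \cite[Thm.~2]{source} has one term due to the mean and another with the prefactor $Tn$. The second term allows a single edge to disturb all $n$ graph frequencies. The approach has since been extended to AC power flow \cite{phasor}. We study how far the factor $n$ can be reduced in the model \eqref{eq:model}.

\subsection{Sensitivity of Graph Filters to an Edge}

The relevant quantity is $\norm{h(\mS)-h(\mS')}_F^2$. The usual bounds on the change of a filter assume a Lipschitz or H\"older response \cite{gama,kenlay,peller}, or a spectral gap at the cutoff \cite{davis}. For an ideal filter without a gap, the quantity need not stay bounded. This is Anderson's orthogonality catastrophe \cite{anderson}, in which a local perturbation moves a spectral projector by a squared distance that grows logarithmically with the system size; see \cite{gebert} for rigorous lower bounds. On weighted graphs, a chain with geometrically decreasing weights in the style of Wilson \cite{wilson} reaches the trivial upper bound of order $n$ (see Section~\ref{sec:examples}).

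For unweighted graphs this leaves a gap between $\ln n$ and $n$. We show that the worst case over monotone responses has order $n^{2/3}(\ln d)^{1/3}$ for graphs of degree at most $d$. In particular, it is $n^{2/3}$ already at degree three. To the best of our knowledge, no lower bound polynomial in $n$ was known for this problem.

Our upper bound combines known tools. These are the singular value decay of matrices with low displacement rank \cite{beckermann}, the integrality of the discriminant \cite{mahler,abert}, and the integrality of the product of nonzero eigenvalues \cite{luck}. The main contribution is the matching construction. It borrows Wilson's separation of scales, the alternating chain of \cite{ssh}, and the 2-lifts of \cite{bilu}. It also raises a very small eigenvalue to high powers. This idea underlies Mignotte's polynomials with close roots \cite{mignotte} and the integer matrices with close eigenvalues in \cite{abrams}. Here we need a long sequence of nested eigenvalues of a simple graph, together with control of their eigenvectors.

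\subsubsection{Application domain}

Power grid, social and financial data are often modeled as outputs of low-pass graph filters \cite{lowpass}. An operator may know that the response decreases with frequency without knowing how steeply. Our upper bound gives a guarantee from this knowledge and the gain limits. Sharp cutoffs also arise by design, for example in bandlimited signal models. Our lower bound shows that a sharp cutoff can have a privacy cost polynomial in $n$, which no invertible Gaussian noise covariance removes.

\section{Problem Formulation}

Fix integers $3\le d\le n$. We consider simple unweighted graphs on $n$ vertices with maximum degree at most $d$. The GSO is either the adjacency matrix or the combinatorial Laplacian, and our theorems hold for each choice. Two GSOs are adjacent if their graphs differ in exactly one edge. Then $\mS-\mS'$ has rank at most two. All spectra lie in an interval of length $2d$, namely $[-d,d]$ or $[0,2d]$.

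Let $h:\R\to[\gamma,\Gamma]$ with $0<\gamma<\Gamma$. Since $\norm{h(\mS)-h(\mS')}_2\le\Gamma-\gamma$, the norm inequalities assumed in \cite[Thm.~2]{source} hold with $\kappa=\Gamma-\gamma$, even if $h$ is discontinuous. The release is
\[
  \tilde\mY=h(\mS)\tilde\mU,\qquad \V{\tilde\mU}\sim\mathcal N(\V{\mM},\Sig),
\]
where $\mM\in\R^{n\times T}$ and $\Sig\in\R^{Tn\times Tn}$ do not depend on the graph. For $0<\delta\le1/2$, let $\epsilon^\star$ be the least $\epsilon\ge0$ for which the release is $(\epsilon,\delta)$-DP. Lower bounds on $\epsilon^\star$ also apply to the stronger probabilistic DP used in \cite{source}.

For any function $h$, define the sensitivity
\[
  \Xi(h):=\max_{\mS,\mS'\ \mathrm{adjacent}}\norm{h(\mS)-h(\mS')}_F^2 .
\]
The ideal filter with cutoff $c$ is $\chi_c:=1_{(-\infty,c)}$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants only.

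\section{Analysis}

We assume that $\Sig$ is invertible until Section~\ref{sec:singular}. We first reduce privacy to sensitivity by a standard Gaussian calculation.

\begin{theorem}\label{th:privacy}
Let $h:\R\to[\gamma,\Gamma]$, let $\Sig$ be invertible, and let $0<\delta\le1/2$. Put $\rho:=\Gamma^2\lambda_{\max}(\Sig)/(\gamma^2\lambda_{\min}(\Sig))$. Then
\[
  C_1\frac{T\,\Xi(h)}{\Gamma^2}-\ln4\ \le\ \epsilon^\star\ \le\
  C_2\left(\frac{T\,\Xi(h)}{\Gamma^2}+\frac{\norm{\mM}_F^2}{\lambda_{\min}(\Sig)}+\ln\frac1\delta\right),
\]
where $C_1>0$ depends only on $\Gamma/\gamma$, and $C_2$ depends only on $\rho$.
\end{theorem}

\begin{proof}
Fix an adjacent pair and write $\mH=h(\mS)$, $\mH'=h(\mS')$. An invertible affine map takes the two output laws to $\mathcal N(\bm\xi,\mW\mW^\top)$ and $\mathcal N(0,\mI)$, where
\[
  \mW=\Sig^{-1/2}(\mI_T\otimes\mH'^{-1}\mH)\Sig^{1/2},\qquad
  \bm\xi=\Sig^{-1/2}\V{\mH'^{-1}(\mH-\mH')\mM}.
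\]
The singular values of $\mW$ satisfy $1/\rho\le\sigma_k^2\le\rho$. In the basis of left singular vectors, the R\'enyi divergence is \cite{vanerven}
\begin{align}
  D_\alpha=\sum_k\left[\frac{\alpha\xi_k^2}{2v_k}-\ln\sigma_k-\frac{\ln v_k}{2(\alpha-1)}\right],
  \qquad v_k:=\alpha+(1-\alpha)\sigma_k^2, \label{eq:renyi}
\end{align}
provided that all $v_k>0$.

For the upper bound take $\alpha=1+1/(2\rho)$, so that $v_k\ge1/2$. The sum of the last two terms in the bracket vanishes at $\sigma_k=1$, and so does its derivative. Hence $D_\alpha\le C(\rho)(\norm{\bm\xi}^2+\sum_k(\sigma_k-1)^2)$. Moreover,
\[
  \sum_k(\sigma_k-1)^2\le\norm{\mW-\mI}_F^2\le\frac{\rho T\,\Xi(h)}{\Gamma^2},
  \qquad \norm{\bm\xi}^2\le\frac{\rho\norm{\mM}_F^2}{\lambda_{\min}(\Sig)} .
\]
A bound $D$ on $D_\alpha$ for all adjacent pairs gives $\epsilon^\star\le D+\ln(1/\delta)/(\alpha-1)$ \cite{mironov}.

For the lower bound take $\alpha=1/2$ and a pair attaining $\Xi(h)$. The eigenvalues of $\mW$ are the eigenvalues $\lambda_1,\dots,\lambda_n\in[\gamma/\Gamma,\Gamma/\gamma]$ of $\mH'^{-1/2}\mH\mH'^{-1/2}$, each repeated $T$ times. By Weyl's theorem, their logarithms are majorized by the $\ln\sigma_k$ \cite[Ch.~II]{bhatia}. Since $\ln\cosh$ is convex, \eqref{eq:renyi} yields
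\begin{align}
  D_{1/2}\ge\sum_k\ln\cosh\ln\sigma_k\ge T\sum_j\ln\cosh\ln\lambda_j
  \ge C_1T\sum_j(\lambda_j-1)^2\ge C_1\frac{T\,\Xi(h)}{\Gamma^2}. \label{eq:weyl}
\end{align}
Finally, let $p,p'$ be the output densities. DP implies
\[
  1-\delta\le\int\min(p,e^\epsilon p')\le e^{\epsilon/2}\int\sqrt{pp'}=e^{(\epsilon-D_{1/2})/2},
\]
so $\epsilon\ge D_{1/2}-\ln4$.
\end{proof}

We now state the main result. Its proof occupies Sections~\ref{sec:upper}--\ref{sec:simple}.

\begin{theorem}\label{th:main}
For simple unweighted graphs on $n$ vertices with degree at most $d$, where $3\le d\le n$, and for either GSO,
\[
  \max_{c\in\R}\Xi(\chi_c)\asymp(n^2\ln d)^{1/3},
  \qquad
  \max_{c\in\mathbb Z}\Xi(\chi_c)\asymp(n\ln d)^{1/2}.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Under the assumptions of Theorems~\ref{th:privacy} and~\ref{th:main}, every monotone $h:\R\to[\gamma,\Gamma]$ satisfies
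\[
  \epsilon^\star\le C_3\left(T(n^2\ln d)^{1/3}+\frac{\norm{\mM}_F^2}{\lambda_{\min}(\Sig)}+\ln\frac1\delta\right),
\]
where $C_3$ depends only on $\rho$. Conversely, there is a cutoff $c=c(n,d)$ such that $h=\gamma+(\Gamma-\gamma)\chi_c$ and $h=\Gamma-(\Gamma-\gamma)\chi_c$ both satisfy
\[
  \epsilon^\star\ge C_4\,T(n^2\ln d)^{1/3}-\ln4
\]
for every $T$, every $\mM$ and every invertible $\Sig$. Here $C_4>0$ depends only on $\Gamma/\gamma$.
\end{corollary}

\begin{proof}
Let $x_1<\dots<x_r$ be the union of the two spectra. On this set,
$h=h(x_r)+\sum_{k<r}(h(x_k)-h(x_{k+1}))\chi_{x_{k+1}}$.
By the triangle inequality, a response of total variation $V$ has $\Xi(h)\le V^2\max_c\Xi(\chi_c)$. A monotone response has $V\le\Gamma-\gamma$. The two-level responses have $\Xi(h)=(\Gamma-\gamma)^2\Xi(\chi_c)$. Now apply the two theorems.
\end{proof}

Thus monotonicity alone improves the factor $n$ of \cite{source} by a power of $n$. The remaining cost persists at every noise power, and even when the invertible covariance is chosen with the hard pair of graphs in hand.

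\subsection{Upper Bounds from Integrality}\label{sec:upper}

We show that each occupied scale of distances from the cutoff contributes at most a constant, and that an integer matrix cannot occupy many scales.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:main}]
We may assume that $c$ lies in the spectral interval of length $2d$, since otherwise the projectors agree. We have
\[
  \norm{\chi_c(\mS)-\chi_c(\mS')}_F^2
  =\norm{\chi_c(\mS)(\mI-\chi_c(\mS'))}_F^2+\norm{\chi_c(\mS')(\mI-\chi_c(\mS))}_F^2 .
\]
By symmetry it suffices to bound the first term. Put $\mQ=\mI-\chi_c(\mS')$. For $j\in\mathbb Z$, let $\mP_j$ be the spectral projector of $\mS$ for $\{x:3^j\le c-x<3^{j+1}\}$. The first term equals $\sum_j\norm{\mP_j\mQ}_F^2$.

Fix $j$ and put $z=c-2\cdot3^j$, $\mX=\mP_j\mQ$ and $\mF_1=(\mS-z\mI)\mP_j$. Let $\mF_2$ be the inverse of $\mS'-z\mI$ on the range of $\mQ$, extended by zero. Then
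\[
  \norm{\mF_1}_2\norm{\mF_2}_2\le\tfrac12,\qquad \mX-\mF_1\mX\mF_2=\mP_j(\mS'-\mS)\mF_2 .
\]
By telescoping, $\mX-\mF_1^k\mX\mF_2^k$ has rank at most $2k$. Hence $\sigma_{2k+1}(\mX)\le2^{-k}$ for $k\ge0$, and $\norm{\mX}_F^2\le8/3$. The first term is therefore at most $8N/3$, where $N$ is the number of nonzero $\mP_j$.

Assume $N\ge3$, and pick eigenvalues $x_1<\dots<x_N<c$ of $\mS$, one for each nonzero $\mP_j$. Since $c-x_1\le2d$,
\[
  0<x_l-x_k<c-x_k\le2d\cdot3^{2-k}\qquad(k<l),
\]
and the last inequality also holds for $k=N$. The minimal polynomial of $\mS$ is monic with integer coefficients and simple roots, so its discriminant is a nonzero integer. Taking the product over pairs of distinct eigenvalues gives
\[
  1\le\prod_{x<x'}(x'-x)\le(2d)^{\binom n2}\,3^{-\sum_{k=2}^N(k-2)(N-k)}
  =(2d)^{\binom n2}\,3^{-\binom{N-1}3}.
\]
Thus $N\le3+(3n^2\log_3(2d))^{1/3}$.

If $c$ is an integer, the product of the nonzero eigenvalues of $\mS-c\mI$ is a nonzero integer, because up to sign it is a coefficient of the characteristic polynomial. This gives $1\le(2d)^n3^{-\binom{N-1}2}$, so $N\le2+(2n\log_3(2d))^{1/2}$.
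\end{proof}

\subsection{A Lower Bound Criterion for Weighted Trees}

We construct weighted trees first and remove the weights afterwards. Consider a tree with positive edge weights and root $1$. Let $\mA$ be the adjacency matrix of this tree together with an isolated vertex $0$. Let $\mA'$ be obtained by adding the edge $\{0,1\}$ with weight one. Fix a cutoff $|c|\le1$. Our goal is to bound from below
\[
  \mathcal X:=\norm{1_{(-\infty,c)}(\mA)\,1_{(c,\infty)}(\mA')}_F^2 .
\]

Let $\mu$ be the spectral measure of $\mA-c\mI$ at vertex $1$, and let $\nu$ be that of $\mA'-c\mI$ at vertex $0$. Suppose $\bm u,\bm u'$ are eigenvectors of these two matrices with eigenvalues $x,y$, and $u(0)=0$. Then $(y-x)\bm u^\top\bm u'=u(1)u'(0)$. Summing squared overlaps gives
\begin{align}
  \mathcal X\ge\iint_{x<0<y}\frac{d\mu(x)\,d\nu(y)}{(y-x)^2}. \label{eq:overlap}
\end{align}
For $\eta>0$ define
\[
  a(\eta):=\big[(\eta\mI+\ii(\mA-c\mI))^{-1}\big]_{11}=\int\frac{d\mu(x)}{\eta+\ii x}.
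\]
We call $\eta\in(0,1]$ \emph{regular} if $\operatorname{Re}a(\eta)\ge2^{-11}$ and $|a(\eta)|\le2^{11}$.

\begin{lemma}\label{lem:scales}
There is an absolute positive integer $s$ with the following property. If $\eta,4\eta,\dots,4^s\eta$ are regular, then the region $-x,y\in(\eta,4^s\eta)$ contributes at least $4^{-s-1}$ to the integral in \eqref{eq:overlap}.
\end{lemma}

\begin{proof}
A Schur complement gives $\int d\nu(y)/(\eta+\ii y)=1/(\eta-\ii c+a(\eta))$. Hence, at a regular scale, the transforms of both $\mu$ and $\nu$ have real part at least $1/B$ and modulus at most $B$, where $B=2^{35}$. The following argument for $\mu$ therefore applies to $\nu$ as well.

Write $P_\zeta(x)=\zeta/(x^2+\zeta^2)$, so that $\operatorname{Re}a(\zeta)=\int P_\zeta\,d\mu$. Fix an integer $t$ with $4^t\ge8B^2$, and suppose that $4^{-t}\zeta$, $\zeta$ and $4^t\zeta$ are regular. Outside the band $4^{-t}\zeta<|x|<4^t\zeta$ we have
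\[
  P_\zeta\le2\cdot4^{-t}\,(P_{4^{-t}\zeta}+P_{4^t\zeta}).
\]
The outside thus contributes at most $1/(2B)$ to $\int P_\zeta\,d\mu$. Since $P_\zeta(x)\le1/(2|x|)$, the integral of $d\mu/|x|$ over the band is at least $1/B$.

Fix an integer $r$ with $3r/(16B)\ge4B+2$, and set $s=2tr$ and $\bar\eta=4^s\eta$. The set $\mathcal B=\{\eta<|x|<\bar\eta\}$ contains $r$ disjoint bands of this kind, so $\int_{\mathcal B}d\mu/|x|\ge r/B$.

It remains to show that both signs of $x$ occur. Put
\[
  \phi(x)=\frac{x}{x^2+\eta^2}-\frac{x}{x^2+\bar\eta^2}.
\]
Then $|\int\phi\,d\mu|=|\operatorname{Im}(a(\eta)-a(\bar\eta))|\le2B$. Outside $\mathcal B$ we have $|\phi|\le P_\eta+P_{\bar\eta}$, and so $|\int_{\mathcal B}\phi\,d\mu|\le4B$. On $\mathcal B$ we have $3/16\le x\phi(x)\le1$, and so $\int_{\mathcal B}|\phi|\,d\mu\ge4B+2$. It follows that $\int d\mu/|x|\ge\int|\phi|\,d\mu\ge1$ on each half of $\mathcal B$.

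Finally, $|xy|/(y-x)^2\ge4^{-s-1}$ on the region in the statement. Integrating against $d\mu\,d\nu/|xy|$ proves the claim.
\end{proof}

To verify regularity we view the tree as a passive ladder network. Choose a path $1,2,\dots,N$ from the root, which we call the \emph{spine}. Let $w_v$ be the weight of $\{v,v+1\}$, and define \emph{masses} by
\begin{align}
  m_1=1,\qquad m_vm_{v+1}=w_v^{-2}. \label{eq:mass}
\end{align}
Deleting the spine edges leaves a subtree at each spine vertex $v$, with adjacency matrix $\mR_v$. Put
\[
  Z_v(\eta):=m_v\Big/\big[(\eta\mI+\ii(\mR_v-c\mI))^{-1}\big]_{vv}.
\]
Then $\operatorname{Re}Z_v>0$. If nothing is attached at $v$, then $Z_v=m_v(\eta-\ii c)$.

\begin{lemma}\label{lem:ladder}
Let $0<\eta\le1$. Suppose that $\sum_{v\le v_*}|Z_v|\le1/4$, and that $\operatorname{Re}Z_v\ge2^{-9}$ for one odd and one even $v\le v_*$. Then $\eta$ is regular.
\end{lemma}

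\begin{proof}
Solve $(\eta\mI+\ii(\mA-c\mI))\bm z=\bm e_1$, and write $z_v=(-\ii)^{v-1}\sqrt{m_v}\,f_v$ on the spine. Set $f_0=1$ and $f_{N+1}=0$. Eliminating the attached subtrees and using \eqref{eq:mass} gives
\[
  f_1=a(\eta),\qquad f_{v-1}-f_{v+1}=Z_vf_v\quad(1\le v\le N).
\]
Multiply by $\bar f_v$, take real parts and sum. The left side telescopes, so
\[
  \operatorname{Re}a=\sum_v\operatorname{Re}Z_v\,|f_v|^2 .
\]
Let $F_0=\max(1,|a|)$ and $F=\max_{0\le v\le v_*}|f_v|$. The recurrence gives $|f_v-f_{v\bmod2}|\le F/4$ for $v\le v_*$. Hence $F\le4F_0/3$, and these differences are at most $F_0/3$. One of the two distinguished vertices therefore has $|f_v|\ge2F_0/3$. Thus $\operatorname{Re}a\ge2^{-11}F_0^2$, which implies both required inequalities.
\end{proof}

\subsection{Trees with Many Regular Scales}

Fix an integer $b\ge1$. A \emph{segment of order $q$} is a three-edge path with weights $(\sqrt q,1,\sqrt q)$, where $q\in\{2,4,\dots,2^b\}$. We call a tree \emph{admissible} if it has a collection of vertex-disjoint segments such that all other edges have weight one, vertices on segments have degree at most two, and all other vertices have degree at most three. Section~\ref{sec:simple} converts such trees into simple graphs of degree at most $2^b+1$.

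\paragraph{The spine.}
We build the spine from units of four edges. Suppose a unit starts at a vertex of mass $m$. By \eqref{eq:mass}, the next four masses are as follows.
\[
\begin{array}{lll}
 \text{unit}&\text{weights}&\text{next four masses}\\ \hline
 \text{up}&\sqrt q,\ 1,\ \sqrt q,\ 1&1/(qm),\ \ qm,\ \ 1/(q^2m),\ \ q^2m\\
 \text{down}&1,\ \sqrt q,\ 1,\ \sqrt q&1/m,\ \ m/q,\ \ q/m,\ \ m/q^2\\
 \text{flat}&1,\ 1,\ 1,\ 1&1/m,\ \ m,\ \ 1/m,\ \ m
\end{array}
\]
Units meet at odd vertices, where we call $\log_4m$ the level. An up or down unit can change the level by any integer from $1$ to $b$. A unit joining levels $y$ and $y'$ has all masses at most $4^{\max(|y|,|y'|)}$.

For $j\ge1$, \emph{stage $j$} moves through the levels
\[
  0\to j\to0\to-j\to0 .
\]
Each of the four legs is strictly monotone and uses $\lceil j/b\rceil$ units. One flat unit is inserted at level $-j$. The stage has two \emph{peaks}: the vertex at level $j$, and the second vertex of the flat unit. The first is odd, the second is even, and both have mass $4^j$. In any concatenation of stages, the segments are vertex-disjoint and avoid the peaks.

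Each leg adds mass at most $4\cdot\frac43\cdot4^j$, so stage $j$ has total mass at most $26\cdot4^j$. Consequently,
\begin{align}
  \text{stages $1,\dots,j$ together have mass at most }35\cdot4^j. \label{eq:total}
\end{align}

Each stage will supply one regular scale, but stage $j$ costs about $j/b$ vertices. Stages alone therefore give the square-root bound. To go further we reuse the same short stages at much smaller scales. The next tree makes this possible, because two extra vertices reduce its scale by a factor of order $c^2$.

\begin{lemma}\label{lem:resonator}
Let $K,L\ge1$ be integers with $2^{-bL}\le1/20$. There are an admissible tree on $4L+2K+4$ vertices with adjacency matrix $\mR$, leaves $\ell_1,\dots,\ell_K$ outside its segments, and numbers
\[
  0<c\le2^{-bL},\qquad \theta_0\le1,\qquad 0<\theta_k\le4c^2\theta_{k-1}\quad(1\le k\le K),
\]
such that, for all $\eta>0$ and $1\le k\le K$,
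\begin{align}
  \left|\big[(\eta\mI+\ii(\mR-c\mI))^{-1}\big]_{\ell_k\ell_k}-\frac{\theta_k}{\eta}\right|\le3. \label{eq:pole}
\end{align}
\end{lemma}

\begin{proof}
Let $q=2^b$. Take a path $p_0,\dots,p_{4L+1}$ with weights $1,\sqrt q,1,\dots,\sqrt q,1$. Write $u_{-1}=p_{4L+1}$, continue the path by $u_0,\dots,u_K$, and attach a leaf $\ell_k$ to $u_k$ for $0\le k\le K$. All the new edges have weight one. We call the tree on the new vertices the comb. The whole tree is admissible, with segments $p_1\cdots p_4$, $p_5\cdots p_8$, and so on.

\emph{Spectrum.} The tree has a perfect matching, so $\mR$ is invertible. It is bipartite, so its spectrum is symmetric. Let $\bm z$ have entries $(-1/\sqrt q)^k$ at $p_{2k}$ for $0\le k\le2L$, and zero elsewhere. Then $\norm{\bm z}\ge1$ and $\norm{\mR\bm z}=q^{-L}$. The least positive eigenvalue $c$ thus satisfies $c\le q^{-L}$.

Deleting $p_0$ and $p_{4L+1}$ leaves two components. The matrix of the first is $\sqrt q$ times a perfect matching plus a matrix of norm one, so its eigenvalues have modulus at least $\sqrt2-1$. The second is the comb. If $x$ is an eigenvalue of the comb, then $x\ne0$ and $x-1/x$ is an eigenvalue of an unweighted path. Hence $|x-1/x|\le2$, and again $|x|\ge\sqrt2-1$. Therefore $\norm{\mR\bm z}\ge(\sqrt2-1)\norm{\bm z}$ for every $\bm z$ vanishing at the two deleted vertices. These vectors form a subspace of codimension two. It follows that $\pm c$ are simple and that all other eigenvalues of $\mR$ have modulus at least $\sqrt2-1$.

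\emph{Eigenvector.} Let $\psi$ be a unit eigenvector for $c$. Write $\psi_k=\psi(u_k)$ and $\psi_{K+1}=0$. For $0\le k\le K$,
\[
  \psi(\ell_k)=\psi_k/c,\qquad (c-1/c)\psi_k=\psi_{k-1}+\psi_{k+1}.
\]
If $\psi_K=0$, the eigenvalue equations force $\psi=0$ along the whole tree. Hence $\psi_K\neq0$. Downward induction now gives
$|\psi_{k-1}|\ge(1/c-c-1)|\psi_k|\ge|\psi_k|/(2c)$.
So $\theta_k:=\psi(\ell_k)^2$ has the stated properties.

In the spectral expansion of the entry in \eqref{eq:pole}, the eigenvalue $c$ contributes $\theta_k/\eta$. By bipartiteness, $-c$ has the same weight $\theta_k$, and it contributes at most $\theta_k/(2c)\le2c$ in modulus. The other eigenvalues contribute at most $1/(\sqrt2-1-c)$. These last two bounds sum to less than $3$.
\end{proof}

\begin{proposition}\label{prop:trees}
Let $J$ be an integer with $J\ge b$ and $J>s$, and put $K=\lceil J/b\rceil$. There are pairs $\mA,\mA'$, with the tree of $\mA'$ admissible, that have
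\begin{enumerate}
\item[(i)] $O(JK)$ vertices and $\mathcal X\gtrsim J$ at $c=0$;
\item[(ii)] $O(JK^2)$ vertices and $\mathcal X\gtrsim JK$ at some $c\in(0,1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let the tree consist of stages $1,\dots,J$, so that $Z_v=m_v\eta$. Take $\eta=4^{-j-4}$ and let $v_*$ be the end of stage $j$. By \eqref{eq:total}, $\sum_{v\le v_*}|Z_v|\le35/256$. Both peaks of stage $j$ have $Z_v=2^{-8}$. By Lemma~\ref{lem:ladder}, $\eta$ is regular for each $1\le j\le J$. Lemma~\ref{lem:scales} then applies to $\lfloor(J-1)/s\rfloor\gtrsim J$ disjoint regions.

(ii) Let $L$ be the least integer with $2^{bL}\ge560K4^J$. Since $K\le J$, we have $L=O(K)$. Take $\mR$, $c$ and $\theta_k$ from Lemma~\ref{lem:resonator}. Then
\begin{align}
  c\le\frac1{560K4^J},\qquad \theta_1\le c,\qquad \theta_{k+1}\le4^{-J}\theta_k. \label{eq:small}
\end{align}
The spine consists of $K$ rounds, each made of stages $1,\dots,J$. At every peak in round $k$, attach a separate copy of $\mR$ by identifying its leaf $\ell_k$ with the peak. The peak then has degree three. The resulting tree is admissible and has $O(JK^2)$ vertices.

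Fix a round $k$ and a stage $j$. Let $v_*$ be the end of that stage, and take
\[
  \eta=\theta_k\,4^{-j-4}.
\]
A spine vertex that is not a peak has $|Z_v|=m_v|\eta-\ii c|\le2cm_v$. By \eqref{eq:total} and \eqref{eq:small}, all such vertices together contribute at most $2c\cdot35K4^J\le1/8$ to $\sum|Z_v|$.

Now consider a peak $v\le v_*$, in stage $j'$ of round $k'$. By \eqref{eq:pole},
\[
  Z_v=\frac{4^{j'}\eta/\theta_{k'}}{1+\beta_v},\qquad |\beta_v|\le\frac{3\eta}{\theta_{k'}}\le\frac12 .
\]
By \eqref{eq:small}, the numerator grows by a factor of at least four from each stage to the next, including between rounds. In the last stage it equals $2^{-8}$. The peaks up to $v_*$ therefore contribute at most $2\cdot2\cdot\frac43\cdot2^{-8}<1/8$. The last two have $\operatorname{Re}Z_v\ge\frac23\cdot2^{-8}>2^{-9}$. By Lemma~\ref{lem:ladder}, $\eta$ is regular.

Each round thus supplies $J$ regular scales with successive ratio four. By \eqref{eq:small}, different rounds occupy disjoint ranges. Lemma~\ref{lem:scales} applies to $K\lfloor(J-1)/s\rfloor\gtrsim JK$ disjoint regions.
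\end{proof}

\subsection{From Weighted Trees to Simple Graphs}\label{sec:simple}

The constructions depend on exact values, so we reproduce the weights exactly on an invariant subspace.

\begin{lemma}\label{lem:simple}
Suppose that the tree of $\mA'$ is admissible and has $n_0$ vertices. Put $D=2^b+1$. For either GSO there are adjacent simple graphs, with $O(n_0+2^b)$ vertices and degree at most $D$, such that
\[
  \norm{\chi_{c'}(\mS)-\chi_{c'}(\mS')}_F^2\ge\mathcal X/36 .
\]
Here $c'=c$ for the adjacency matrix and $c'=D-c$ for the Laplacian.
\end{lemma}

\begin{proof}
\emph{Removing weights.} Split the segments of order $q$ into batches of $q$, with at most one smaller batch. Since $q$ is a power of two, there is a Hadamard matrix $\mF\in\{\pm1\}^{q\times q}$ with $\mF\mF^\top=q\mI$. Let $p_k,p_k'$ be the ends of the $k$th segment in a batch. Replace all interior vertices of the batch by $z_1,\dots,z_q,z_1',\dots,z_q'$. Join $z_l$ to $z_l'$ with weight one. Join $p_k$ to $z_l$, and $p_k'$ to $z_l'$, with weight $F_{kl}$.

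The vectors $\bm y_k=q^{-1/2}\sum_lF_{kl}\bm e_{z_l}$ and $\bm y_k'=q^{-1/2}\sum_lF_{kl}\bm e_{z_l'}$ are orthonormal. The new edges act by
\[
  \bm e_{p_k}\mapsto\sqrt q\,\bm y_k,\qquad \bm y_k\mapsto\sqrt q\,\bm e_{p_k}+\bm y_k',
\]
and likewise with primed and unprimed symbols exchanged. These vectors and the retained vertices therefore span a subspace that is invariant both without and with the edge $\{0,1\}$. On it, the two new matrices act as $\mA$ and $\mA'$. The new graphs have weights $\pm1$, degree at most $D$, and $n_1\le n_0+2^{b+2}$ vertices.

\emph{Removing signs.} Replace each vertex $v$ by $v^+$ and $v^-$. A positive edge $vw$ becomes $v^+w^+$ and $v^-w^-$. A negative edge becomes $v^+w^-$ and $v^-w^+$.

\emph{Equalizing degrees.} Split the $n_1$ signed vertices into $\lceil n_1/2^{b-1}\rceil$ groups of size at most $2^{b-1}$, and give each group $D$ auxiliary vertices. Join both $v^+$ and $v^-$ to the first $D-\deg v$ auxiliary vertices of their group. Every $v^\pm$ now has degree $D$. There are at most $3n_1+D$ auxiliary vertices, each of degree at most $2^b$.

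Consider the vectors with $f(v^-)=-f(v^+)$ that vanish on the auxiliary vertices. They form an invariant subspace. On it, the adjacency matrix acts as the signed matrix, and the Laplacian acts as $D\mI$ minus that matrix. The two GSOs thus have a common invariant subspace on which they act as $\mA,\mA'$, or as $D\mI-\mA,D\mI-\mA'$. In both cases their projectors at cutoff $c'$ are at Frobenius distance at least $\sqrt{\mathcal X}$.

The second graph is obtained from the first by deleting four auxiliary edges and then inserting the two copies of $\{0,1\}$. Degrees never exceed $D$ along the way. By the triangle inequality, one of these six steps moves the projector by at least $\sqrt{\mathcal X}/6$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:main}]
Adding an edge to the empty graph gives $\Xi(\chi_0)\ge1$ for the adjacency matrix and $\Xi(\chi_1)\ge1$ for the Laplacian. We may therefore assume that $n$ exceeds an absolute constant. Put $b=\lfloor\log_2\min(d-1,\sqrt n)\rfloor$. Then $b\ge1$, $b\asymp\ln d$ and $2^b+1\le d$. Let $\tau>0$ be a small absolute constant.

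For real cutoffs, use Proposition~\ref{prop:trees}(ii) with $J=\lfloor\tau(nb^2)^{1/3}\rfloor$. For large $n$ we have $J\ge b$, $J>s$ and $J/b\le K\le2J/b$. Lemma~\ref{lem:simple} gives graphs on $O(\tau^3n+\sqrt n)$ vertices. This is at most $n$ if $\tau$ is small and $n$ is large, and we add isolated vertices to reach $n$. The sensitivity is
\[
  \gtrsim JK\ge J^2/b\asymp(n^2\ln d)^{1/3}.
\]
For integer cutoffs, use Proposition~\ref{prop:trees}(i) with $J=\lfloor\tau(nb)^{1/2}\rfloor$ in the same way. The graphs have $O(\tau^2n+\sqrt n)$ vertices, the cutoff $c'$ is $0$ or $D$, and the sensitivity is $\gtrsim J\asymp(n\ln d)^{1/2}$.
\end{proof}

\subsection{Notes on Singular Matrices}\label{sec:singular}

A singular covariance can make the divergence vanish \cite[Cor.~2]{source}. For our examples this requires many noiseless directions. Suppose that $\Sig$ has rank $Tn-r$. The two output laws are supported on affine subspaces of equal dimension. If these differ, the laws are mutually singular and no finite $\epsilon$ is possible. If they agree, the range of $\Sig$ is invariant under $\mI_T\otimes\mH'^{-1}\mH$. The proof of \eqref{eq:weyl} then applies on that range, with $r$ of the $Tn$ eigenvalues omitted. For the two-level filters of Corollary~\ref{cor:main}, this gives
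\[
  \epsilon^\star\ge C_4\,T(n^2\ln d)^{1/3}-r\ln\cosh\ln(\Gamma/\gamma)-\ln4 .
\]
Making these filters singular does not help when $\Sig$ is invertible. With $\gamma=0$ they are multiples of distinct projectors, so the output laws are again mutually singular.

\section{Evaluation on Examples}\label{sec:examples}

We have not optimized the constants. Those in the lower bounds are very small, so Theorem~\ref{th:main} describes growth rates and is not a numerical prediction for small networks. In place of simulations, we examine the assumptions on four exact examples. We use the identity
\begin{align}
  \norm{h(\mS)-h(\mS')}_F^2=\sum_{k,l}(h(x_k)-h(y_l))^2\,(\bm u_k^\top\bm u_l')^2, \label{eq:identity}
\end{align}
where $(x_k,\bm u_k)$ and $(y_l,\bm u_l')$ run over orthonormal eigenpairs of $\mS$ and $\mS'$.

\emph{Oscillating responses.} For even $n$, take the path on $n$ vertices and delete an end edge. The two adjacency spectra are disjoint. A response equal to $\gamma$ on one and $\Gamma$ on the other has $\Xi(h)=(\Gamma-\gamma)^2n$. So the factor $n$ in \cite{source} cannot be improved from its norm inequalities alone.

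\emph{Real weights.} Take the weighted path with masses $m_v=2^{v-1}$, whose weights are all at most one, and let $c=0$. Lemma~\ref{lem:ladder} applies with $\eta=4^{-j-4}$ and $v_*=2j+2$. Lemma~\ref{lem:scales} then gives $\mathcal X\gtrsim n$ for large $n$. So the improvement also fails for arbitrary real weights.

\emph{Lipschitz responses.} If $h$ has Lipschitz constant $\Lambda$, then \eqref{eq:identity} gives the classical bound $\Xi(h)\le\Lambda^2\max\norm{\mS-\mS'}_F^2\le4\Lambda^2$. Growth with $n$ therefore requires steep transitions. Our lower bound does not concern a fixed Lipschitz response.

\emph{One filter for all sizes.} Let $d=3$, and let $c_k$ be a maximizing cutoff in Theorem~\ref{th:main} for $n=2^k$. The response
\[
  h=\gamma+(\Gamma-\gamma)\sum_{k\ge2}\frac{\chi_{c_k}}{k(k-1)}
\]
is monotone and does not depend on $n$. All its jumps have the same sign, so they cannot cancel in \eqref{eq:identity}. Taking $k=\lfloor\log_2n\rfloor$ gives $\Xi(h)\gtrsim(\Gamma-\gamma)^2n^{2/3}/\ln^4n$ for every $n\ge4$. A single filter thus attains the exponent $2/3$.

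\section{Conclusion}

We determined how far the dependence on network size in the Gaussian bound of \cite{source} can be improved for monotone filters on unweighted graphs. With fixed positive gain limits and a bounded covariance condition number, the optimal replacement for $Tn$ is $T(n^2\ln d)^{1/3}$. The lower bound holds for every invertible covariance. Our main result, Theorem~\ref{th:main}, shows that the exponent has an arithmetic origin. The discriminant limits the number of scales at which eigenvalues can gather around a cutoff, and simple graphs reach that limit up to a constant factor. For two-level filters, restricting the cutoff to an integer lowers the worst case to $T(n\ln d)^{1/2}$.

\begin{thebibliography}{99}\small

\bibitem{source} A. Campbell, A. Scaglione, H. Liu, V. Elvira, S. Peisert, and D. Arnold, ``Differential privacy of network parameters from a system identification perspective,'' arXiv:2509.20460, 2025.

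\bibitem{dwork} C. Dwork and A. Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol.~9, 2014.

\bibitem{phasor} A. Campbell, C. Zhang, A. Scaglione, E. Kerr, M. Chesler, and S. Peisert, ``Differentially private synthetic voltage phasor release for distribution grids,'' arXiv:2605.02390, 2026.

\bibitem{gama} F. Gama, J. Bruna, and A. Ribeiro, ``Stability properties of graph neural networks,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020.

\bibitem{kenlay} H. Kenlay, D. Thanou, and X. Dong, ``Interpretable stability bounds for spectral graph filters,'' in \emph{Proc. ICML}, 2021.

\bibitem{peller} A. B. Aleksandrov and V. V. Peller, ``Functions of operators under perturbations of class $S_p$,'' \emph{J. Funct. Anal.}, vol.~258, 2010.

\bibitem{davis} C. Davis and W. M. Kahan, ``The rotation of eigenvectors by a perturbation. III,'' \emph{SIAM J. Numer. Anal.}, vol.~7, 1970.

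\bibitem{anderson} P. W. Anderson, ``Infrared catastrophe in Fermi gases with local scattering potentials,'' \emph{Phys. Rev. Lett.}, vol.~18, 1967.

\bibitem{gebert} M. Gebert, H. K\"uttler, and P. M\"uller, ``Anderson's orthogonality catastrophe,'' \emph{Comm. Math. Phys.}, vol.~329, 2014.

\bibitem{wilson} K. G. Wilson, ``The renormalization group: Critical phenomena and the Kondo problem,'' \emph{Rev. Mod. Phys.}, vol.~47, 1975.

\bibitem{beckermann} B. Beckermann and A. Townsend, ``On the singular values of matrices with displacement structure,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~38, 2017.

\bibitem{mahler} K. Mahler, ``An inequality for the discriminant of a polynomial,'' \emph{Michigan Math. J.}, vol.~11, 1964.

\bibitem{abert} M. Ab\'ert, A. Thom, and B. Vir\'ag, ``Benjamini--Schramm convergence and pointwise convergence of the spectral measure,'' preprint.

\bibitem{luck} W. L\"uck, ``Approximating $L^2$-invariants by their finite-dimensional analogues,'' \emph{Geom. Funct. Anal.}, vol.~4, 1994.

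\bibitem{ssh} W. P. Su, J. R. Schrieffer, and A. J. Heeger, ``Solitons in polyacetylene,'' \emph{Phys. Rev. Lett.}, vol.~42, 1979.

\bibitem{bilu} Y. Bilu and N. Linial, ``Lifts, discrepancy and nearly optimal spectral gap,'' \emph{Combinatorica}, vol.~26, 2006.

\bibitem{mignotte} M. Mignotte, ``Some useful bounds,'' in \emph{Computer Algebra: Symbolic and Algebraic Computation}. Springer, 1982.

\bibitem{abrams} A. Abrams, Z. Landau, J. Pommersheim, and N. Srivastava, ``On eigenvalue gaps of integer matrices,'' arXiv preprint, 2022.

\bibitem{lowpass} R. Ramakrishna, H.-T. Wai, and A. Scaglione, ``A user guide to low-pass graph signal processing and its applications,'' \emph{IEEE Signal Process. Mag.}, vol.~37, 2020.

\bibitem{vanerven} T. van Erven and P. Harremo\"es, ``R\'enyi divergence and Kullback--Leibler divergence,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{mironov} I. Mironov, ``R\'enyi differential privacy,'' in \emph{Proc. IEEE CSF}, 2017.

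\bibitem{bhatia} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.

\end{thebibliography}
\end{document}
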